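# Outlier-Robust Estimation with Random Outliers: Average-Case Hardness and the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier-robust estimation is inapproximable in the worst case, yet simple algorithms tolerate a large majority of outliers when these are random. This paper determines how far that success can go, up to a polylogarithmic factor and under a standard cryptographic assumption. We study $m$ linear measurements of $d$ unknowns, with Gaussian coefficients and i.i.d. additive errors. Solved exactly, Maximum Consensus and Truncated Least Squares need only $O(d\log m)$ accurate inliers among diffuse outliers. Known polynomial-time estimators for general outlier distributions need order $\sqrt{dm}$.

Our first contribution is a proof that the square root cannot be avoided. Assume that Learning With Errors is subexponentially hard, that $\operatorname{polylog}m\le d=o(m)$, and that the inlier noise is small but at least inverse quasi-polynomial. With fewer than $\sqrt{dm}/\operatorname{polylog}m$ inliers, and for an explicit outlier density within a factor $1+o(1)$ of a Gaussian, no polynomial-time estimator improves on ordinary least squares by a constant factor. This holds even if the estimator knows the noise distribution. For inlier rate $\alpha$, this gives the sample complexity $d/\alpha^2$ conjectured by Diakonikolas, Gao, Kane, Lafferty, and Pensia, up to the polylogarithmic factor. They proved $\tilde\Omega(\sqrt d/\alpha^2)$ for statistical query algorithms. Their noiseless setting is covered when the measurements have polylogarithmically many bits. Our second contribution is the tool that closes the gap: a reduction that lifts a hard low-dimensional instance to a high-dimensional one. Our third contribution is a set of consequences for consensus maximization, automatic tuning, and exactly Gaussian outliers.

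## I. Introduction

Many tasks in robotics and vision recover a vector $x$ from $m$ measurements, most of which may be wrong. Let $r_i(x)$ be the residual of measurement $i$, and let $\epsilon$ be an inlier threshold. Two standard estimators are *Maximum Consensus*,

$$\max_x\ \operatorname{con}_\epsilon(x),\qquad \operatorname{con}_\epsilon(x)\triangleq\big|\{i:\ r_i(x)\le\epsilon\}\big|, \tag{MC}$$

and *Truncated Least Squares*,

$$\min_x\ \sum_{i=1}^m\min\{r_i^2(x),\epsilon^2\}. \tag{TLS}$$

Antonante, Tzoumas, Yang, and Carlone [1] report two contrasting findings about these problems. Both are inapproximable in the worst case, already for linear measurements. Yet their fast algorithms, ADAPT and GNC, withstand 80–90% of randomly generated outliers, and they propose them as replacements for RANSAC [2].

The first finding does not limit the second. The hard instances are adversarial. Moreover, they concern the number of rejected measurements, which is trivial to approximate when most measurements are outliers. This leaves open the question that matters for the design of such algorithms: *when the outliers are random, can a fast general-purpose algorithm match the exact solution of MC or TLS?*

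For Gaussian linear measurements, the convex Huber estimator succeeds with order $\sqrt{dm}$ inliers [5], whereas about $d$ suffice statistically. The square root has been conjectured to be the computational threshold [6], [7]. The best published evidence is a lower bound for statistical query algorithms [6], which stops at about $d^{1/4}\sqrt m$ inliers.

**Contributions.** We establish the square-root threshold for all efficient algorithms, assuming the hardness of *Learning With Errors* (LWE).

**1. The Square-Root Barrier.** Section II describes the model and the positive results. Section III states the main result, Theorem 5. Under subexponential LWE, and for the dimensions and noise levels specified there, there is a nearly Gaussian outlier density with the following property. Below $\sqrt{dm}/\operatorname{polylog}m$ inliers, least squares, which rejects nothing, is asymptotically the best efficient estimator. Under polynomial hardness of LWE, the same holds with an arbitrarily small power of $m$ in place of the polylogarithm.

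**2. Dimension Lifting.** Section IV presents the reduction. LWE yields a hard regression problem with few unknowns, but its noise is correlated with its measurement matrix. Padding with independent columns hides this correlation only up to $d^{1/4}\sqrt m$ inliers. We show how to choose the new columns so that they *cancel* the correlation, although the noise is unknown.

**3. Consequences.** Section V shows that, on the hard instances with sufficiently accurate inliers, efficient algorithms find consensus sets of size only $O(d\log m)$. They also cannot estimate the inlier noise level. We then treat noiseless inliers at finite precision, and exactly Gaussian outliers.

**Novelty with respect to Previous Work.** The first half of the reduction adapts known ideas: short LWE secrets [12], Continuous LWE [10] and its derivation from LWE [11], discrete Gaussian outliers [6], and mixtures of discrete Gaussians with different spacings [13]. To our knowledge, the lifting step and the resulting linear dependence on $d$ are new.

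## II. Estimation with Random Outliers: Model and Positive Results

We use the following notation:

- $\varphi_t$ is the density of $N(0,t^2)$, and $\varphi=\varphi_1$;
- $\|\cdot\|$ is the Euclidean norm, or the operator norm for matrices;
- all parameters are functions of $m\to\infty$;
- "w.h.p." means with probability $1-o(1)$, and $O_P,o_P$ denote orders in probability;
- the distance between two probability laws is total variation distance.

### A. Measurement Model

**Problem 1 (Estimation with Random Outliers).** Draw $x^\circ\sim N(0,I_d)$ and, independently, $a_1,\dots,a_m\sim N(0,I_d)$. Observe the $a_i$ and

$$y_i=a_i^{\mathsf T}x^\circ+w_i,\qquad i=1,\dots,m,$$

where the errors $w_i$ are independent of each other and of all else, with density

$$p=\alpha\,\varphi_\sigma+(1-\alpha)\,g .$$

Estimate $x^\circ$.

Here $\alpha$ is the inlier rate, $\sigma$ is the inlier noise level, and $g$ is the outlier density. We write $y=Ax^\circ+w$ and $r_i(x)=|y_i-a_i^{\mathsf T}x|$. The expected number of inliers is $s\triangleq\alpha m$. Throughout, $s\ge1$, $d\to\infty$, and $d=o(m)$. The *plain model* is the case $p=\varphi$, which has no accurate measurements at all.

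### B. Exact and Efficient Estimators

**Proposition 1 (Few Inliers Suffice for MC and TLS).** There is a constant $C$ such that the following holds. Let $g\le2\varphi$, $s\ge Cd\log m$, $0<\sigma\le\alpha/100$, and $\epsilon=3\sigma$. Then, w.h.p., every optimal solution of MC or TLS is within $15\sigma$ of $x^\circ$.

**Proposition 2 (Huber Estimation Works Above the Square Root [5]).** There is a constant $C$ such that, if $s\ge C\sqrt{dm}$ and $\sigma>0$, then for every $g$ the Huber estimator at scale $\sigma$ has error $O(\sigma)$ w.h.p.

Both propositions follow from standard results (Appendix 2). Our subject is the range between them.

## III. Average-Case Hardness of Outlier Rejection

We first recall the computational assumption.

**Definition 3 (LWE [8]).** Let $q$ be prime. In $\mathrm{LWE}(n,q)$, an algorithm may request independent samples $(c,\theta)$, where $c$ is uniform in $\mathbb Z_q^n$ and $\theta\in\mathbb R/q\mathbb Z$. It must decide, with error probability at most $1/3$, between two sources:

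- *structured:* $\theta=c^{\mathsf T}z+e \bmod q$, where $z\in\mathbb Z_q^n$ is drawn uniformly once and $e\sim N(0,n)$ is fresh for each sample;
- *uniform:* $\theta$ is uniform and independent of $c$.

**Assumption 4 (Hardness of LWE).** We use either of two versions.

- **(P)** For $q\le n^{O(1)}$, no algorithm with runtime $n^{O(1)}$ solves $\mathrm{LWE}(n,q)$ for infinitely many $n$.
- **(S)** For some $c_0\in(0,1)$, the same is true for $q\le2^{n^{c_0}}$ and runtime $2^{n^{c_0}}$.

Both versions are standard, and are supported by quantum reductions from worst-case lattice problems [8], [9]. Algorithms may be randomized and non-uniform, so numerical parameters can be supplied as advice. As is customary in this literature, we describe reductions in real arithmetic, with the understanding that they are run to sufficient finite precision.

Fix an arbitrary constant $k\ge2$. The main theorem holds in either row of Table I.

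| Assumption | "Efficient" means runtime | Inlier noise | Slack $\Lambda$ |
|---|---|---|---|
| (P) | $\le m^k$ | $\sigma\ge m^{-k}$ | $m^{1/k}$ |
| (S) | $\le\exp(\log^k m)$ | $\sigma\ge\exp(-\log^k m)$ | $(\log m)^{2(k+2)/c_0}$ |

*Table I. The two settings of Theorem 5.*

**Theorem 5 (Square-Root Barrier).** Adopt either row of Table I. Suppose that $d\ge\Lambda^2$, $\sigma\le\alpha$, and

$$s\le\frac{\sqrt{dm}}{\Lambda},\qquad\text{equivalently,}\qquad m\le\frac{d}{\alpha^2\Lambda^2}.$$

Then there is an explicit, smooth, symmetric outlier density $g$, with $\sup|g/\varphi-1|=o(1)$, for which Problem 1 has the following properties.

1. Every efficient test has advantage $o(1)$ in distinguishing $(A,y)$ from data of the plain model.
2. For every efficient estimator $\hat x$ and every fixed $\delta>0$, w.h.p.,
$$\|\hat x-x^\circ\|\ge(1-\delta)\sqrt{d/m}.$$
3. Ordinary least squares has error $(1+o_P(1))\sqrt{d/m}$.

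Statements 1 and 2 hold even if the algorithm knows $\alpha$, $\sigma$, and $g$.

Theorem 5 and Proposition 2 describe an abrupt transition. Above $C\sqrt{dm}$ inliers, a convex program attains error $O(\sigma)$, however small $\sigma$ is. Below $\sqrt{dm}/\Lambda$, the accuracy of the inliers is of no use to any efficient method. This includes ADAPT, GNC, and RANSAC with a polynomial number of trials. Meanwhile, the exact solutions of MC and TLS remain accurate down to $Cd\log m$ inliers, by Proposition 1.

**Example 6 (Size of the Gap).** Let $d=m^{1/2}$ and $\sigma=m^{-10}$. With $m^{0.74}$ inliers, exact TLS has error $O(m^{-10})$. Under (P), every polynomial-time estimator has error at least about $m^{-1/4}$ for the density $g$ of Theorem 5. With $m^{0.76}$ inliers, Huber estimation has error $O(m^{-10})$. The bound of [6] reaches only about $m^{5/8}$ inliers.

## IV. The Reduction: Seeding and Lifting

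The reduction converts LWE samples into a regression problem with $n$ unknowns, which we call the *seed*. It then lifts the seed to $d$ unknowns. Under the hypotheses of Theorem 5, set

$$n=\lfloor\sqrt\Lambda\rfloor,\qquad \rho=n^{-1/4}\sqrt{d/m},\qquad \tau=\sqrt{1-\rho^2},\qquad H=\rho\,n^{-3/2},\qquad \sigma_0=\frac{\sigma}{\sqrt{1-\sigma^2}},$$

and let $q$ be a prime in $[1/\sigma,2/\sigma]$. For large $m$,

$$\log^2m\le n\le d^{1/4},\qquad \alpha/H\le n^{-1/4},\qquad \rho\le1/3,\qquad q\ge n^2. \tag{1}$$

### A. The Hard Noise Distribution

LWE naturally produces periodic noise. Define a comb of period $h$ by

$$F_h(w)=h\sum_{j\in\mathbb Z}\varphi_{\sigma_0}(w-jh).$$

Combs of different periods share the tooth at zero. If the period is random, that tooth survives and becomes the inliers, while the other teeth blur into diffuse outliers. With $h$ uniform on $[H/2,H]$ and $\kappa\in[0,1]$, let

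$$F=1-\kappa+\kappa\,\mathbb E_hF_h,\qquad p=\frac{\varphi F}{Z},\qquad Z=\int\varphi F. \tag{2}$$

**Lemma 7 (Random Periods Leave a Single Spike).** For large $m$, there is $\kappa\le4\alpha/H$ such that (2) equals $\alpha\varphi_\sigma+(1-\alpha)g$, where $g$ is a smooth symmetric density and

$$\sup|g/\varphi-1|=O(\alpha/H),\qquad \int\frac{(g-\varphi)^2}{\varphi}=O(\alpha^2/H).$$

If $w$ has $m$ i.i.d. entries with density $p$, then $\|w\|^2=m+O_P(\sqrt m)$.

This is the density $g$ of Theorem 5. We fix this $\kappa$ from now on.

### B. Seed Generation

**Definition 8 (Seed).** Let $v\in\mathbb R^n$ have norm $\rho$, and let $\hat v=v/\rho$. A *seed with noise density $f$* is a pair $(A_1,y_1)$ of the form

$$A_1=(-\rho w+\tau\xi)\,\hat v^{\mathsf T}+G\,(I_n-\hat v\hat v^{\mathsf T}),\qquad y_1=A_1v+w.$$

Here $w\in\mathbb R^m$ has i.i.d. entries with density $f$, $\xi\in\mathbb R^m$ and $G\in\mathbb R^{m\times n}$ are standard Gaussian, and the three are independent.

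A seed differs from an instance of Problem 1 in an essential way: one direction of its column space leans toward the noise vector.

---
**Algorithm 1: Seed Generation**

**Input:** a source for $\mathrm{LWE}(n,q)$; an integer $N\in[1,4n^2]$.
**Output:** $A_1\in\mathbb R^{m\times n}$ and $y_1\in\mathbb R^m$.

*Initialization, shared by all runs.* Stack $n$ samples as $(C_0,\theta_0)$. Stop if $C_0$ is singular modulo $q$. Round $\theta_0$ to the nearest $t\in\mathbb Z_q^n$.

Generate each of the $m$ rows $(a,y)$ independently:

1. With probability $1-\kappa$, output independent $a\sim N(0,I_n)$ and $y\sim N(0,\tau^2)$. Otherwise continue.
2. Draw a sample $(c,\theta)$. Set $c'=-C_0^{-\mathsf T}c$ and $\theta'=\theta+c'^{\mathsf T}t$, modulo $q$.
3. Draw $\eta\sim N(0,nI_n)$ and $e'\sim N(0,nN)$. Set $u=c'+\eta$ and $\theta''=\theta'+e'$, modulo $q$.
4. Draw $h$ uniformly from $[H/2,H]$, and set $\gamma=\rho/(h\sqrt N)$. Draw $a\sim N(0,I_n)$ conditioned on $\gamma a\equiv u/q \pmod 1$.
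5. Draw $e''\sim N\big(0,\ \sigma_0^2-(h/q)^2n(1+2N)\big)$. Set $\zeta=h\theta''/q+e''\bmod h$.
6. Draw $y\sim N(0,\tau^2)$ conditioned on $y\equiv\zeta\pmod h$. Output $(a,y)$.
---

The conditional draws are coordinatewise discrete Gaussian samples. The integer $N$ is a guess for the squared norm of a short secret created by the initialization.

**Lemma 9 (LWE Yields Seeds).** W.h.p. the initialization succeeds, and the following holds conditionally on it and on the LWE secret.

- If the source is structured, then for some $N$ the output is within distance $o(1)$ of a seed with noise density $p$.
- If the source is uniform, then for every $N$ the output is within distance $o(1)$ of a seed with noise density $\varphi$.

The $o(1)$ bounds are uniform over these outcomes and over $N$.

### C. Gentle Start: Padding

The simplest way to reach dimension $d$ is to append $d-n$ independent Gaussian columns. Let $S$ be the resulting column space, and let $P_S$ be the projection onto it. In a true instance of Problem 1,

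$$\|P_Sw\|^2=d\pm O(\sqrt d).$$

In the padded seed, the leaning direction adds about $m\rho^2$. Padding is therefore faithful only if $m\rho^2\ll\sqrt d$. Since $\alpha<\rho$, this restricts it to $m\ll\sqrt d/\alpha^2$, the same order as in [6].

### D. Beyond Padding: The Lifting Algorithm

Two observations remove the restriction. First, by rotational symmetry, the angle between $S$ and $w$ is the *only* defect of the padded subspace. Second, although $w$ is unknown, its component orthogonal to the seed's columns is known: it is the least-squares residual.

We can thus place the new columns at a prescribed angle to that residual, and subtract the expected excess $m\rho^2$. Only the fluctuation of the excess remains. It has order $\sqrt m\,\rho+n$, which is $o(\sqrt d)$ for our parameters.

---
**Algorithm 2: Lifting**

**Input:** $(A_1,y_1)$.
**Output:** $A\in\mathbb R^{m\times d}$, $y\in\mathbb R^m$, and a reference point $x_0\in\mathbb R^d$.

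1. Let $S_1$ be the column space of $A_1$, and let $r=y_1-P_{S_1}y_1$.
2. Draw $R\sim\mathrm{Beta}\big(\frac{m-d}2,\frac d2\big)$, and set $\lambda=\min\{1,R/\tau^2\}$.
3. Draw a uniformly random orthonormal frame $f_1,\dots,f_{d-n}$ orthogonal to $S_1$ and $r$. Set
$$S=S_1\oplus\operatorname{span}\Big\{\sqrt{1-\lambda}\,\frac r{\|r\|}+\sqrt\lambda\,f_1,\ f_2,\dots,f_{d-n}\Big\}.$$
4. Draw a uniformly random orthonormal basis $Q$ of $S$ and an independent standard Gaussian $G'\in\mathbb R^{m\times d}$. Set $A=Q(G'^{\mathsf T}G')^{1/2}$.
5. Draw $x_0\sim N(0,I_d)$, and set $y=y_1+Ax_0$.
---

**Theorem 10 (Lifting).** Let $d=o(m)$, $n^2=o(d)$, and $\rho^2=o(d/m)$. Run Algorithm 2 on a seed whose noise satisfies $\|w\|^2=m+O_P(\sqrt m)$. Then there is a random vector $x^\circ$ with $y=Ax^\circ+w$ such that:

1. the law of $(A,x^\circ,w)$ is within distance $o(1)$ of the law under which the three are independent, $A$ and $x^\circ$ are standard Gaussian, and $w$ has its original distribution;
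2. $\|x^\circ-x_0\|\le4\rho$ w.h.p.

The error bounds do not depend on the direction of $v$.

Theorem 10 is unconditional, and Algorithm 2 does not use the noise density. It therefore maps structured LWE samples to Problem 1, and uniform samples to the plain model. In both cases the reduction knows a point $x_0$ much closer to $x^\circ$ than the least-squares estimate. It can use $x_0$ to recognize an estimator that beats least squares, which cannot happen in the plain model.

## V. Consequences for Consensus, Tuning, and Other Noise Models

Corollaries 11, 12, and 14 are stated under the hypotheses of Theorem 5.

**Corollary 11 (MC Is Inapproximable on Average).** Suppose also that $\sigma\le d/m$ and $s\to\infty$, and let $\epsilon=3\sigma$. For the density $g$ of Theorem 5, w.h.p. the optimum of MC is at least $0.8s$. Every efficient algorithm w.h.p. returns an estimate with consensus $O(d\log m)$.

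Interpolating any $d$ measurements already gives consensus $d$. Efficient algorithms thus improve on the trivial solution by at most a logarithmic factor, while the optimum can be of order $\sqrt{dm}/\Lambda$.

The minimally tuned algorithms of [1] infer the inlier threshold from the data. Below the barrier, this cannot be done in general.

**Corollary 12 (The Noise Level Cannot Be Learned).** Let $\sigma_1$ and $\sigma_2$ both be admissible in Theorem 5, each with its own outlier density. Every efficient test has advantage $o(1)$ in distinguishing the two models. In particular, no efficient procedure estimates $\sigma$ within a factor smaller than $\sqrt{\sigma_1/\sigma_2}$ with probability $2/3$ in both.

The conjecture of [6] concerns inliers with no noise. We cover that case at finite precision.

**Corollary 13 (Noiseless Inliers).** Assume (S), with efficiency and $\Lambda$ as in Table I. Let $d\ge\Lambda^2$ and $s\le\sqrt{dm}/\Lambda$. Let $\sigma=0$, and suppose each $y_i$ is rounded to the nearest multiple of $2^{-B}$, where $0\le B\le\log^{k-1}m$. Then statement 2 of Theorem 5 holds for an outlier density with $\sup|g/\varphi-1|=o(1)$.

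In contrast, if $s\ge Cd\log m$ and $2^{-B}\le\alpha/100$, then exact MC with threshold $2^{-B-1}$ has error at most $5\cdot2^{-B}$ w.h.p.

Exactly Gaussian outliers are easier. For noiseless inliers, Compton and Schramm [7] succeed in polynomial time with $d^{3/4}m^{1/4}$ inliers, up to logarithmic factors. Our reduction yields the same exponents as a lower bound, for estimators with exponentially small failure probability.

**Corollary 14 (Exactly Gaussian Outliers).** Take $g=\varphi$. Let $1\le L\le d$ and $s\le\sqrt L\,(dm)^{1/4}/\Lambda$. For large $m$, no efficient estimator attains error at most $\frac12\sqrt{d/m}$ with probability at least $1-e^{-L}$. For $L=d$, the condition reads $s\le d^{3/4}m^{1/4}/\Lambda$.

## VI. Extended Literature Review

### A. Robotics and Computer Vision

**Worst-Case Limits.** Chin, Cai, and Neumann [4] prove hardness results for consensus maximization. Antonante et al. [1] rule out quasi-polynomial approximation algorithms for generalizations of MC and TLS. In both works, the reduction chooses the measurement matrix and the outliers.

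**Fast Heuristics.** RANSAC [2] needs about $\alpha^{-d}$ trials to draw an outlier-free minimal sample. ADAPT [1] and GNC [3] instead solve a sequence of least-squares problems. Theorem 5 bounds what any refinement of these methods can guarantee for random linear measurements.

### B. Statistics and Cryptography

**Oblivious Outliers.** Gao and Lafferty [16] and d'Orsi, Novikov, and Steurer [5] give efficient estimators with $O(d/\alpha^2)$ samples. Diakonikolas et al. [6] prove a statistical query lower bound of $\tilde\Omega(\sqrt d/\alpha^2)$. They note that their testing problem becomes easy at that sample size, so that a linear bound requires a new construction. Our testing problem is different: its null hypothesis is itself a regression model with a large signal. Compton and Schramm [7] study heteroskedastic errors and Gaussian outliers, and record $\sqrt{dm}$ as the conjectured threshold for general oblivious outliers. Statistical query bounds for a majority of adversarial outliers appear in [17].

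**Lattice-Based Hardness.** Continuous LWE was introduced in [10] and derived from LWE in [11]. Related reductions give hardness of learning halfspaces [13], [14]. Gupte, Vafa, and Vaikuntanathan [15] prove hardness of sparse regression, either for ill-conditioned designs or in a regime without identifiability. Our instances have an i.i.d. Gaussian design and, in the range of Proposition 1, an identifiable solution.

## VII. Conclusion

Random outliers do not remove the computational difficulty of outlier rejection. Under subexponential LWE, and in the parameter range of Theorem 5, efficient estimation from Gaussian linear measurements with general i.i.d. outliers needs $\sqrt{dm}$ inliers, up to a polylogarithmic factor. A convex estimator already attains this bound. A general-purpose method that goes substantially further must use additional structure in the measurements or the outliers.

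## Appendix 1. Limitations

**Outlier Rate and Dimension.** The theorem is conditional on LWE, and it requires $\alpha\to0$ and growing $d$. It says nothing about a fixed outlier rate such as 90%, about registration in fixed dimension, or about pose graphs.

**Outlier Distribution.** The hard density is uniformly close to a Gaussian, but the reduction chooses it. For exactly Gaussian outliers we prove only Corollary 14.

**Precision.** Noiseless inliers given to unlimited precision are not covered.

## Appendix 2. Proofs of Results in Section II

**Lemma 15 (Consensus Away from the Truth).** Let $g\le2\varphi$, $\sigma\ge0$, and $\epsilon>0$. There is an absolute constant $C_1$ such that, w.h.p., for all $x\ne x^\circ$,

$$\operatorname{con}_\epsilon(x)\le\frac{2s\epsilon}{\|x-x^\circ\|}+4m\epsilon+C_1d\log m .$$

*Proof.* Condition on $x^\circ$. The signed residual of an inlier at $x$ is Gaussian with variance at least $\|x-x^\circ\|^2$. That of an outlier has density at most $2\varphi(0)<1$. Hence

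$$\pi(x)\triangleq\mathbb P\big(r_i(x)\le\epsilon\big)\le\frac{\alpha\epsilon}{\|x-x^\circ\|}+2\epsilon .$$

The sets $\{(a,y):|y-a^{\mathsf T}x|\le\epsilon\}$ are intersections of two halfspaces, so their VC dimension is $O(d)$. We use the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1] in the following form. For a class of VC dimension $V$ and $m$ i.i.d. points, with probability at least $1-1/m$, every set of probability $\pi$ contains at most $2m\pi+O(V\log m)$ of the points. The lemma follows. ∎

### A. Proof of Proposition 1

Since $\mathbb P(|N(0,1)|\le1.5)>0.86$, w.h.p. at least $0.8s$ residuals at $x^\circ$ are at most $\epsilon/2$. An optimum of MC therefore has consensus at least $0.8s$.

TLS maximizes $\sum_i(1-r_i^2(x)/\epsilon^2)_+$. This sum is at most $\operatorname{con}_\epsilon(x)$, and it is at least $0.6s$ at $x^\circ$. So an optimum $x$ of either problem has $\operatorname{con}_\epsilon(x)\ge0.6s$.

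We have $4m\epsilon\le0.12s$, and $C_1d\log m\le0.08s$ if $C$ is large. Lemma 15 then gives $\|x-x^\circ\|\le5\epsilon$. ∎

### B. Proof of Proposition 2

Theorem 1.1 of [5] states the following. Let the design be standard Gaussian, and let a fixed error vector have a fraction $\alpha_0$ of entries of magnitude at most $1$. If $m\ge C'd/\alpha_0^2$, then with probability at least $1-2^{-d}$ the Huber estimator has squared error $O(d/(\alpha_0^2m))$.

Apply this to $y/\sigma$, conditionally on $w$. W.h.p. $\alpha_0\ge\alpha/2$, so the error in the original scale is $O(\sigma\sqrt{d/m}/\alpha)=O(\sigma)$. ∎

## Appendix 3. Proofs of Lemmas 7 and 9

### A. Preliminary Results

Poisson summation gives, for $\omega,h>0$ and real $u$,

$$h\sum_{j\in\mathbb Z}\varphi_\omega(u+jh)=\sum_{\nu\in\mathbb Z}e^{-2\pi^2\nu^2\omega^2/h^2}\cos(2\pi\nu u/h). \tag{3}$$

In particular, for large $n$,

$$\omega/h\ge\sqrt n/2\quad\Longrightarrow\quad\Big|h\sum_j\varphi_\omega(u+jh)-1\Big|\le e^{-n}\ \text{ for all }u. \tag{4}$$

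### B. Proof of Lemma 7

**a) Moments.** Expand $F_h$ by (3), and use

$$\int\varphi(w)\cos(\omega w)\,dw=e^{-\omega^2/2},\qquad \int w^2\varphi(w)\cos(\omega w)\,dw=(1-\omega^2)e^{-\omega^2/2}.$$

Since $1/h\ge n^{3/2}$, the terms with $\nu\neq0$ contribute $O(e^{-n})$. Thus $Z$ and $\int w^2p$ both equal $1+O(e^{-n})$, uniformly in $\kappa\in[0,1]$.

**b) The outer teeth.** We have

$$\mathbb E_hF_h=\tfrac{3H}4\,\varphi_{\sigma_0}+T*\varphi_{\sigma_0},$$

where $T$ is the density of the measure $\mathbb E_h\big[h\sum_{j\ne0}\delta_{jh}\big]$. Put $\ell=|w|/H$. The change of variables $h=|w|/j$ gives

$$T(w)=2\ell\sum_{j\ge1:\ \ell\le j\le2\ell}j^{-2}.$$

For $\ell<1/2$ the sum is empty, so $T=0$. For $\ell\ge1/2$, monotonicity shows that the sum differs from $\int_\ell^{2\ell}u^{-2}du=1/(2\ell)$ by at most $\ell^{-2}$. Hence $|T-1|\le2/\ell$ there. It follows that $\sup|T-1|\le4$ and $\int(T-1)^2\le17H$.

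Convolution with a probability density increases neither norm. So $D\triangleq T*\varphi_{\sigma_0}-1$ satisfies

$$\sup|D|\le4,\qquad\int D^2\le17H.$$

**c) The central tooth.** Direct multiplication gives $\varphi\,\varphi_{\sigma_0}=\sqrt{(1-\sigma^2)/(2\pi)}\;\varphi_\sigma$. The coefficient of $\varphi_\sigma$ in $p$ is therefore

$$\frac{3\kappa H}{4Z}\sqrt{\frac{1-\sigma^2}{2\pi}}.$$

It is continuous in $\kappa$ and vanishes at $\kappa=0$. For large $m$ it exceeds $\alpha$ at $\kappa=4\alpha/H=o(1)$, because $3/\sqrt{2\pi}>1$. Choose $\kappa$ so that it equals $\alpha$.

The remainder of $p$ is then $(1-\alpha)g$, where

$$g=\frac{\varphi\,(1+\kappa D)}{1+\kappa\bar D},\qquad \bar D=\int\varphi D .$$

This is a smooth symmetric density, and $g/\varphi-1=\kappa(D-\bar D)/(1+\kappa\bar D)$. By b), $\sup|g/\varphi-1|=O(\kappa)$ and $\int(g-\varphi)^2/\varphi=O(\kappa^2H)$, as claimed.

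Finally, $p\le\alpha\varphi_\sigma+2\varphi$ has a bounded fourth moment. Part a) and Chebyshev's inequality give $\|w\|^2=m+O_P(\sqrt m)$. ∎

### C. Proof of Lemma 9

The matrix $C_0$ is singular with probability at most $2/q=o(1)$. The variance in line 5 is nonnegative, because

$$(h/q)^2\,n(1+2N)\le9n^3H^2/q^2=9\rho^2/q^2\le\sigma^2 .$$

Suppose first that the source is structured.

**a) A short secret.** Write $\theta_0=C_0z+e_0$, and let $b\in\mathbb Z^n$ be the rounding of $e_0\sim N(0,nI_n)$. Then $t=C_0z+b\bmod q$, and w.h.p. $1\le\|b\|^2\le4n^2$. Fix such an outcome. Take $N=\|b\|^2$ and $v=\rho b/\sqrt N$.

In line 2, $c'$ is uniform and

$$\theta'=c^{\mathsf T}z+e-c^{\mathsf T}C_0^{-1}(C_0z+b)=c'^{\mathsf T}b+e\pmod q .$$

**b) Continuous coefficients.** For the analysis, write $e'=\eta'^{\mathsf T}b$ with an independent $\eta'\sim N(0,nI_n)$. Then

$$\theta''=u^{\mathsf T}b+(\eta'-\eta)^{\mathsf T}b+e\pmod q .$$

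Given $\eta'-\eta$, the coordinates of $\eta$ are independent Gaussians of variance $n/2$. By (4) with period $1$, the conditional law of $u$ is within distance $ne^{-n}$ of uniform on $(\mathbb R/q\mathbb Z)^n$. At this cost, we may treat $u$ as uniform and independent of the noise $(\eta'-\eta)^{\mathsf T}b+e\sim N(0,n(1+2N))$.

**c) Gaussian coefficients.** We have $\gamma\ge\rho/(2nH)=\sqrt n/2$. By (4), if $a$ is standard Gaussian, then $\gamma a\bmod1$ is within distance $ne^{-n}$ of uniform. At this further cost, we may treat the vector $a$ of line 4 as standard Gaussian and independent of $h$ and the noise.

Since $b$ is integral,

$$h\,u^{\mathsf T}b/q\equiv h\gamma\,a^{\mathsf T}b=a^{\mathsf T}v\pmod h .$$

Hence $\zeta=a^{\mathsf T}v+N(0,\sigma_0^2)\bmod h$. Given $a$ and $h$, its density on $[0,h)$ is $F_h(\zeta-a^{\mathsf T}v)/h$.

**d) Unwrapping.** By periodicity of $F_h$ and (4), the conditional density of $y$ in line 6 is

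$$\frac{F_h(y-a^{\mathsf T}v)\,\varphi_\tau(y)}{h\sum_j\varphi_\tau(y+jh)}=\big(1+O(e^{-n})\big)\,\varphi_\tau(y)\,F_h(y-a^{\mathsf T}v).$$

Average over $h$ and include line 1. Each row is then within distance $O(ne^{-n})$ of the law with density proportional to

$$\varphi^{\otimes n}(a)\,\varphi_\tau(y)\,F(y-a^{\mathsf T}v). \tag{5}$$

Put $w=y-a^{\mathsf T}v$. Without the factor $F$, the law (5) is Gaussian. Under it, $w\sim N(0,1)$, and given $w$ we have $a^{\mathsf T}\hat v\sim N(-\rho w,\tau^2)$. The remaining components of $a$ are independent standard Gaussians.

The factor $F$ depends only on $w$. It changes the density of $w$ to $p$ and leaves the conditional law of $a$ unchanged. Thus $m$ independent rows with law (5) form a seed with noise density $p$. The total error is $O(mne^{-n})$, which is $o(1)$ by (1).

**e) The uniform source.** Here $\zeta$ is uniform and independent of $a$ given $h$, for every $N$. The estimates on $u$, $a$, and $y$ above apply with $F$ replaced by $1$. For any fixed $v$ of norm $\rho$, (5) then describes a seed with noise density $\varphi$. ∎

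## Appendix 4. Proof of Theorem 10

For a subspace $U$, let $\vartheta(U)=\|w-P_Uw\|^2/\|w\|^2$. Since $y_1-w\in S_1$, the vector in line 1 is $r=w-P_{S_1}w$.

**a) The angle of the seed.** Let $a_*=A_1\hat v=-\rho w+\tau\xi$. The space $S_1$ is spanned by $a_*$ and $n-1$ independent standard Gaussian vectors. Split $\xi$ into its coordinate $\xi_1$ along $w$ and its component $\xi_\perp$ orthogonal to $w$. Then

$$\frac1{\vartheta(\mathbb Ra_*)}=1+\frac{(-\rho\|w\|+\tau\xi_1)^2}{\tau^2\|\xi_\perp\|^2}=\frac1{\tau^2}+O_P\Big(\frac\rho{\sqrt m}+\frac1m\Big).$$

Here we used that $\|w\|^2$ and $\|\xi_\perp\|^2$ are $m+O_P(\sqrt m)$, and that $\xi_1=O_P(1)$.

The other $n-1$ vectors project onto a uniformly random $(n-1)$-dimensional subspace of $a_*^\perp$. This subspace captures, in expectation, a fraction $(n-1)/(m-1)$ of the remaining squared norm of $w$. Therefore

$$\Delta\triangleq\log\frac{\vartheta(S_1)}{\tau^2}=O_P\Big(\frac\rho{\sqrt m}+\frac nm\Big)=o_P\Big(\frac{\sqrt d}m\Big). \tag{6}$$

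**b) The angle after lifting.** By line 3, $\|P_Sr\|^2=(1-\lambda)\|r\|^2$. Hence $\vartheta(S)=\lambda\,\vartheta(S_1)$.

We have $1-R=(1+o_P(1))\,d/m$ and $\rho^2=o(d/m)$, so $R\le\tau^2$ w.h.p. On this event,

$$\log\vartheta(S)=\log R+\Delta, \tag{7}$$

where $R$ is independent of $(w,S_1)$, and so of $\Delta$.

The density of $\log R$ at $u<0$ is proportional to $e^{u(m-d)/2}(1-e^u)^{d/2-1}$, which is log-concave. Let $\psi$ be the digamma function. Since $-\psi''(u)=2\sum_{j\ge0}(u+j)^{-3}\ge u^{-2}$ for $u>0$,

$$\operatorname{Var}(\log R)=\psi'\Big(\frac{m-d}2\Big)-\psi'\Big(\frac m2\Big)\ge\frac{2d}{m^2}.$$

A log-concave density on the line is bounded by the reciprocal of its standard deviation [19, Lemma 5.5]. Also, shifting a unimodal density by $\Delta$ moves it a distance at most $|\Delta|$ times its maximum. Given $(w,S_1)$, the laws of $\vartheta(S)$ and $R$ are therefore within distance

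$$\mathbb P(R>\tau^2)+\min\Big\{1,\frac{|\Delta|\,m}{\sqrt{2d}}\Big\}. \tag{8}$$

By (6), the expectation of (8) is $o(1)$.

**c) The angle determines the law of the subspace.** Fix $w$, and let $\mathcal G_w$ be the group of orthogonal maps that fix $w$. The conditional law of $S_1$ is $\mathcal G_w$-invariant. Line 3 depends on the seed only through $S_1$ and $r=w-P_{S_1}w$, and it is equivariant under $\mathcal G_w$. So the conditional law of $S$ is invariant too.

The orbits of $\mathcal G_w$ on $d$-dimensional subspaces are the level sets of $\vartheta$. Indeed, if $\vartheta(U)=\vartheta(U')$, choose an isometry $U\to U'$ sending $P_Uw$ to $P_{U'}w$. Choose an isometry of the orthogonal complements sending $w-P_Uw$ to $w-P_{U'}w$. Their direct sum fixes $w$.

Each orbit carries a unique invariant probability measure. Hence the distance between two invariant laws equals the distance between the corresponding laws of $\vartheta$. The uniform law on subspaces is invariant, and under it $\vartheta$ is distributed as $R$. Averaging (8), we conclude that $(w,S)$ is within distance $o(1)$ of a pair in which $S$ is uniform and independent of $w$.

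**d) The matrix.** In the polar decomposition of a standard Gaussian matrix, the orthonormal factor is uniform and independent of the positive definite factor. Line 4 therefore maps a uniform subspace to a standard Gaussian matrix. It uses only $S$ and fresh randomness. So $(w,A)$ is within distance $o(1)$ of an independent pair with $A$ standard Gaussian. In particular, w.h.p. the least singular value of $A$ is at least $\sqrt m/2$.

**e) The unknown.** Since $A_1v\in S_1\subseteq S$, there is a unique $x_1$ with $Ax_1=A_1v$. W.h.p. $\|A_1v\|=\rho\|a_*\|\le2\rho\sqrt m$, and hence $\|x_1\|\le4\rho$.

Set $x^\circ=x_0+x_1$. Then $y=Ax^\circ+w$, and statement 2 holds. Given everything drawn before line 5, $x^\circ\sim N(x_1,I_d)$. This law is within distance $\|x_1\|=o_P(1)$ of $N(0,I_d)$, which proves statement 1.

The joint law of $(w,S_1,A_1v)$ does not depend on $\hat v$. The same is therefore true of all the bounds above. ∎

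## Appendix 5. Proof of Theorem 5

Take $g$ from Lemma 7. By (1), $\sup|g/\varphi-1|=O(n^{-1/4})$. We use the standard fact that $\|A^{\mathsf T}A/m-I\|=o_P(1)$ for a standard Gaussian $A$ with $d=o(m)$.

**a) Least squares.** Its error is $(A^{\mathsf T}A)^{-1}A^{\mathsf T}w$. Given $w$, we have $A^{\mathsf T}w\sim N(0,\|w\|^2I_d)$, and $\|w\|^2=(1+o_P(1))m$. Statement 3 follows.

**b) No estimator does better in the plain model.** There, the posterior of $x^\circ$ is Gaussian with covariance $(A^{\mathsf T}A+I)^{-1}$. By Anderson's inequality [20], a ball of given radius has the largest Gaussian measure when centered at the mean. So, for any estimator and any $\varrho>0$,

$$\mathbb P\big(\|\hat x-x^\circ\|\le\varrho\ \big|\ A,y\big)\le\mathbb P\big(\chi_d^2\le\varrho^2\|A^{\mathsf T}A+I\|\ \big|\ A\big).$$

For fixed $\delta'\in(0,1)$, it follows that

$$\mathbb P\Big(\|\hat x-x^\circ\|\le(1-\delta')\sqrt{d/m}\Big)=o(1)\quad\text{in the plain model.} \tag{9}$$

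**c) A gap solves LWE.** A *run* consists of Algorithm 1 followed by Algorithm 2. Suppose that, for infinitely many $m$, a test of $(A,y,x_0)$ has the following behavior for some number $\pi_0$ and a constant $\beta>0$:

- with a structured source and the guess $N$ of Lemma 9, it accepts with probability at least $\pi_0+\beta-o(1)$;
- with a uniform source and any $N$, it accepts with probability at most $\pi_0+o(1)$.

Suppose also that the test makes one call to an efficient algorithm, plus polynomial work.

Initialize once. For each $N\le4n^2$, perform $n$ runs on fresh samples and apply the test. Declare the source structured if the acceptance frequency exceeds $\pi_0+\beta/2$ for some $N$. The runs are independent given the initialization and the secret. By Hoeffding's inequality, the error probability is at most $4n^2e^{-\Omega(\beta^2n)}+o(1)=o(1)$.

The procedure uses $4n^3$ runs.

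- In row (P), $m=n^{O(1)}$. Both $q$ and the runtime are $n^{O(1)}$.
- In row (S), both are $\exp(O(\log^km))$. This is below $2^{n^{c_0}}$, because $n^{c_0}=(1-o(1))\log^{k+2}m$.

Since $n\to\infty$, infinitely many values of $m$ give infinitely many values of $n$. This contradicts Assumption 4.

**d) Statement 1.** By Lemmas 7 and 9 and Theorem 10, a structured run with the right $N$ outputs $(A,y)$ within distance $o(1)$ of Problem 1. A uniform run outputs data within distance $o(1)$ of the plain model. A test with constant advantage for infinitely many $m$, complemented if necessary, would satisfy c).

**e) Statement 2.** We may take $\delta<1$. Suppose that an efficient estimator has error below $(1-\delta)\sqrt{d/m}$ with probability at least a constant $\beta>0$, for infinitely many $m$. Give it the pair $(A,y)$ produced by a run, and accept if

$$\|\hat x-x_0\|\le(1-\delta/2)\sqrt{d/m}.$$

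By Theorem 10, w.h.p. $\|x^\circ-x_0\|\le4\rho=o(\sqrt{d/m})$. A structured run with the right $N$ is therefore accepted with probability at least $\beta-o(1)$.

In a uniform run, acceptance implies $\|\hat x-x^\circ\|\le(1-\delta/4)\sqrt{d/m}$, outside an event of probability $o(1)$. By (9), this has probability $o(1)$. So c) applies with $\pi_0=0$, a contradiction.

The reduction knows $\alpha$, $\sigma$, and $g$, and may pass them to the algorithm. ∎

## Appendix 6. Proofs of Results in Section V

### A. Proof of Corollary 11

W.h.p. $\operatorname{con}_\epsilon(x^\circ)\ge0.8s$. By Theorem 5, an efficient estimate w.h.p. satisfies $\|\hat x-x^\circ\|\ge\frac12\sqrt{d/m}\ge\alpha$. Lemma 15 then gives

$$\operatorname{con}_\epsilon(\hat x)\le6m\epsilon+C_1d\log m\le18d+C_1d\log m .\qquad∎$$

### B. Proof of Corollary 12

Both models are indistinguishable from the plain model, and hence from each other. Given an estimate of $\sigma$ with the stated accuracy, comparing it with $\sqrt{\sigma_1\sigma_2}$ would distinguish them with advantage $1/3$. ∎

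### C. Proof of Corollary 13

Apply Theorem 5 with noise level $\sigma'=2^{-B}m^{-2}$, which is admissible for large $m$. Couple that model with the noiseless one by using the same $A$, $x^\circ$, inlier set, and outlier errors.

W.h.p. $\|x^\circ\|\ge1$. By (3), the density of $a_i^{\mathsf T}x^\circ$ modulo $2^{-B}$ is then at most $2^{B+1}$. The noise of an inlier thus changes its rounded value with probability at most $2^{B+1}\sigma'=2/m^2$. So the two rounded data sets coincide w.h.p., and the lower bound transfers.

For the second claim, let $\epsilon=2^{-B}$. On the rounded data, every inlier has residual at most $\epsilon/2$ at $x^\circ$. An optimum of MC with threshold $\epsilon/2$ therefore has $\operatorname{con}_\epsilon\ge0.8s$ on the unrounded data, w.h.p. Lemma 15 bounds its error by $5\epsilon$, as in Proposition 1. ∎

### D. Proof of Corollary 14

Let $p$ be the hard noise density, and let $p_0=\alpha\varphi_\sigma+(1-\alpha)\varphi$. By Lemma 7,

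$$\chi^2\triangleq\int\frac{(p-p_0)^2}{p_0}\le\int\frac{(g-\varphi)^2}\varphi=O(\alpha^2/H).$$

Consequently,

$$m\chi^2=O\Big(\frac{s^2n^{7/4}}{\sqrt{dm}}\Big)=O\Big(\frac{Ln^{7/4}}{\Lambda^2}\Big)=o(L).$$

Let $E$ be the event that the estimator has error greater than $\frac12\sqrt{d/m}$. Suppose that $\mathbb P_{p_0}(E)\le e^{-L}$ for infinitely many $m$. The Cauchy–Schwarz inequality gives, for large such $m$,

$$\mathbb P_p(E)\le\sqrt{\mathbb P_{p_0}(E)\,(1+\chi^2)^m}\le e^{-L/2+o(L)}\le e^{-1/3}.$$

The estimator would then succeed with constant probability under $p$, contradicting Theorem 5. ∎
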